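# A Short Proof of the Regret Lower Bound for Keyword Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with a daily budget chooses, on each of $T$ days, which of $k$ keywords to buy. The main theorem of Netzer's thesis [1] states that an adversary can force regret $\Omega(\sqrt{Tk})$ when $k\le T^{1/3}$, and $\Omega(T^{2/3})$ for larger $k$. We give a short, self-contained proof in which every keyword is a separate bet on a biased coin. The only tools are a difference of squares and the Cauchy–Schwarz inequality. The proof gives $\Omega(\sqrt{Tk})$ for all $k\le T$, for every budget, and even for an advertiser who sees all past queries.

With the same tools we recover the bound of [1] when the advertiser competes only with prefix policies. We also recover its counterpart in the stochastic model, which we extend to all algorithms.

# Chapter 1. Introduction

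## 1.1 Keyword Optimization in Search-Based Advertising

In search-based advertising, an advertiser names a set of keywords and pays for matching queries until the day's budget runs out. Buying a mediocre keyword secures some profit, but spends money that a better query might have used later in the day. The right choice depends on the distribution of the queries, which has to be learned. The cost of this learning is the *regret*: the expected profit lost relative to the best fixed policy.

## 1.2 Related lower bounds

Netzer [1, Theorem 20] proves the lower bound that is our subject, following the bandit argument of Auer et al. [2]. He balances a distribution so that all prefixes of the keyword list earn the same, and then slightly favors one hidden prefix. The analysis uses the chain rule for KL divergence, Pinsker's inequality and a long estimate of one divergence. The construction needs $k$ separated profit levels, which causes the restriction $k\le T^{1/3}$. Theorem 17 of [1] transfers the bound to a stochastic model, for algorithms that play prefixes.

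Kleinberg and Leighton [3] earlier used such an equal-revenue construction to prove an $\Omega(T^{2/3})$ bound for posted prices. Cesa-Bianchi, Cesari and Perchet [4] adapt it to obtain $\Omega(\sqrt{Tk})$ for $k$ valuations and $T\ge k^3$. Both proofs use KL divergence. The shortest variant we know combines this construction with the divergence decomposition and the Bretagnolle–Huber inequality, as in [5, Chapter 15].

Other ways of comparing two bandit environments are known. Mannor and Tsitsiklis [6] estimate a likelihood ratio directly, using a difference of squares together with a maximal inequality. Huang et al. [7, Section 4.1.1] use Cauchy–Schwarz and $\chi^2$ divergence on events where an arm is pulled a bounded number of times. Foster et al. [8, Lemma D.2] prove a chain rule for Hellinger distance. Our Lemma 2 is an inequality of this familiar kind. Its proof introduces a third, mirrored environment, and so needs no concentration, truncation or chain rule. We do not know an earlier source for that step.

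Assouad [9] introduced the method of hiding many independent signs and testing them one at a time. Devroye and Lugosi [10] use it for classification. We apply it in place of the hidden prefix. Our daily sequences place a block of a poor keyword before a block of a good one, a pattern used in the offline examples of [1, Chapter 2], which follow [11].

## 1.3 Main results

Chapter 2 is a complete proof of Theorem 20 of [1], with the benchmark defined there: the best fixed policy. It uses two profit values and has no equal-revenue distribution and no divergence. The resulting bound is $\Omega(B\sqrt{T\min\{k,T\}})$ for daily budget $B$.

The proof in [1] also shows that the benchmark may be restricted to prefix policies. Chapter 3 derives this refinement from Lemma 2. It also states the stochastic bound, which is proved in Appendix A. None of our proofs relies on a cited result.

# Chapter 2. The Adversarial Keyword Optimization Problem

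In this chapter we build an instance in which the decision to buy a keyword is a guess about the bias of a coin. There are about $k$ coins and each is tossed about $T/k$ times, too few to detect a bias of order $\sqrt{k/T}$.

## 2.1 Model definition

There are $k\ge2$ keywords with unit costs and known profits in $(0,1]$. The daily budget is an integer $B\ge1$. A *policy* $b$ assigns a probability $b_i$ to each keyword $w_i$. Each query for $w_i$ is *accepted* independently with probability $b_i$, and the advertiser earns the profits of the first $B$ accepted queries of the day.

The adversary fixes a distribution over finitely many query sequences, and the $T$ days are drawn from it independently. An algorithm $A$, possibly randomized, chooses each day's policy from the earlier daily profits. For an instance $\Phi$, let $\Pi(\Phi,A)$ be its expected total profit, and let $\Pi(\Phi,OPT)$ be that of the best fixed policy. The regret is $\Pi(\Phi,OPT)-\Pi(\Phi,A)$.

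As in the proof in [1], a hard instance is drawn at random from a family that does not depend on $A$, and the draw is hidden from $A$. A lower bound on the average regret implies the same bound for some member of the family.

## 2.2 Adversarial problem setting

Set
$$n=\min\{\lfloor k/2\rfloor,\,T\},\qquad \delta=\tfrac16\sqrt{n/T}\le\tfrac16 .$$
Keyword $w_0$ has profit $1$, and $w_1,\dots,w_n$ have profit $1/2$. The other keywords never appear.

For $\sigma\in\{-1,1\}^n$, a day of the instance $\Phi_\sigma$ is generated as follows. Choose a *type* $i\in\{1,\dots,n\}$ uniformly, and toss coin $i$, whose probability of heads is $\frac12+\sigma_i\delta$. The day's sequence is
$$\text{tails: }\ \underbrace{w_i,\dots,w_i}_{B},\qquad\qquad \text{heads: }\ \underbrace{w_i,\dots,w_i}_{B},\underbrace{w_0,\dots,w_0}_{B}.$$
There are $2n\le k$ possible sequences.

## 2.3 Analysis of the daily profits

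Let $b^\sigma$ be the policy that buys $w_0$, and buys $w_i$ exactly when $\sigma_i=-1$.

**Claim 1** *On a day of type $i$, the expected profit of $b^\sigma$ exceeds that of any policy $b$ by at least $B\delta\,|b_i-b_i^\sigma|$.*

**Proof:** In expectation, $b$ spends $Bb_i$ units of budget on $w_i$, and each earns $\frac12$. Each remaining unit earns at most $\frac12+\sigma_i\delta$ in expectation, with equality if $b_0=1$. So $b$ earns at most $\frac B2+B(1-b_i)\sigma_i\delta$, and this expression is exact for $b^\sigma$. The difference is at least $B\delta\sigma_i(b_i-b^\sigma_i)=B\delta|b_i-b_i^\sigma|$. ∎

## 2.4 A bound for biased coins

A player makes $T$ tosses, choosing each coin as a function of a random seed and the earlier outcomes. Under $P_0$, coin $c$ has probability of heads $p_c\in[\frac13,\frac23]$. Under $P$, that probability is $p_c+d_c$, where $|d_c|\le\delta\le\frac13$. The seed has the same law in both cases. Let $N$ count the tosses of coins with $d_c\neq0$.

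**Lemma 2** *Every $[0,1]$-valued function $f$ of the seed and the outcomes satisfies*
$$\sqrt{E[f]}\ \ge\ E_0[f]-9\delta^2E_0[N].$$

**Proof:** Let $P'$ be the mirror image of $P$, with probabilities of heads $p_c-d_c$. Fix the seed and a string $h$ of $T$ outcomes. These determine the coins tossed, so $P_0(h)$, $P(h)$ and $P'(h)$ are products of $T$ factors.

Where $P_0(h)$ has a factor $r\ge\frac13$, the other two have $r+d_c$ and $r-d_c$ in some order. Their geometric mean is $r\sqrt{1-d_c^2/r^2}$. This equals $r$ if $d_c=0$, and is always at least $r(1-9\delta^2)$. Hence
$$\sqrt{P(h)P'(h)}\ \ge\ P_0(h)(1-9\delta^2)^N\ \ge\ P_0(h)(1-9\delta^2N).$$
Let $\sum$ denote summing over $h$ and averaging over the seed. By Cauchy–Schwarz and $0\le f\le1$,
$$E_0[f]-9\delta^2E_0[N]\ \le\ \sum f\sqrt{PP'}\ \le\ \sqrt{\sum f^2P}\,\sqrt{\sum P'}\ \le\ \sqrt{E[f]}.\qquad∎$$

## 2.5 Adversarial Lower Bound

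**Theorem 3** *For all $k\ge2$, $T\ge1$ and $B\ge1$, every algorithm has regret at least $B\sqrt{nT}/96$ on $\Phi_\sigma$, on average over uniform $\sigma$. This holds even if the algorithm sees each day's entire sequence when the day ends.*

**Proof:** Let $b^t$ be the policy played on day $t$, and let
$$f_i^\sigma=\frac1T\sum_{t=1}^T|b^t_i-b^\sigma_i|\in[0,1].$$
Day $t$ is independent of $b^t$ and its type is uniform. By Claim 1, the regret on $\Phi_\sigma$ is therefore at least
$$\frac{B\delta T}{n}\sum_{i=1}^nE_\sigma[f^\sigma_i].\tag{1}$$

Fix $i$ and all signs other than $\sigma_i$, and let $P_0$ be the law in which coin $i$ is made fair. Take as seed the day types, the algorithm's randomness and the randomness used to accept queries. Coin $i$ is tossed $T/n$ times in expectation, so for either value of $\sigma_i$, Lemma 2 gives
$$\sqrt{E_\sigma[f_i^\sigma]}\ \ge\ E_0[f_i^\sigma]-9\delta^2T/n\ =\ E_0[f_i^\sigma]-\tfrac14 .$$
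The functions $f_i^\sigma$ for the two values of $\sigma_i$ add up to $1$, so the right side averages to $\frac14$. By convexity of the square, $E_\sigma[f_i^\sigma]$ averages to at least $\frac1{16}$. Thus (1) averages to at least $B\delta T/16=B\sqrt{nT}/96$. ∎

Since $n\ge\min\{k,T\}/3$, the regret is $\Omega(B\sqrt{Tk})$ for every $k\le T$, and it is $\Omega(BT^{2/3})$ for every $k>T^{1/3}$. This proves Theorem 20 of [1].

# Chapter 3. Prefix Policies

Sort the keywords by decreasing profit. The prefix policy $PRE_j$ buys the first $j$ keywords and no others. In this chapter we show that an algorithm that sees only its daily profits falls behind even the best of these policies. We use the equal-revenue idea of [3, 1], with the tent-shaped perturbation customary for Lipschitz bandits [12, Chapter 4].

## 3.1 A threshold game

From now on let $T\ge8$, and set
$$n=\min\{k,\lfloor T^{1/3}\rfloor\}\ge2,\qquad \delta=\tfrac16\sqrt{n/T}\le\frac1{6n},\qquad q_j=\frac13+\frac{2j-1}{6n}\quad(1\le j\le n).$$
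Then $\sqrt{nT}$ equals $\sqrt{Tk}$ for $k\le T^{1/3}$, and is $\Omega(T^{2/3})$ otherwise.

The intervals $I_j=(q_j-\delta,q_j+\delta)$ are disjoint subsets of $(\frac13,\frac23)$. The function
$$F_j(q)=q+\max\{0,\ \delta-|q-q_j|\}$$
is a distribution function on $[0,1]$ with density at most $2$.

In the *threshold game*, an index $j$ is hidden. In each of $T$ rounds the player names $q\in[\frac13,\frac23]$ and tosses a coin with probability of heads $F_j(q)$. The player sees the outcome and gains $1/(3q)$ on heads. Let $G_j$ be the expected total gain, and let $\mu_j=F_j(q_j)/(3q_j)$.

**Lemma 4** *For every player, $T\mu_j-G_j$ is at least $\sqrt{nT}/192$ on average over $j$.*

**Proof:** The expected gain $F_j(q)/(3q)$ equals $\frac13$ outside $I_j$. It increases on the left half of $I_j$, where $F_j(q)=2q-(q_j-\delta)$, and decreases on the right half, where $F_j$ is constant. Its maximum is thus $\mu_j\ge\frac13+\frac\delta2$. If $N_j$ counts the rounds with $q\in I_j$ and $f_j=1-N_j/T$, then
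$$T\mu_j-G_j\ge\tfrac12\delta T\,E_j[f_j].$$
Apply Lemma 2, letting coin $q$ have probability of heads $q$ under $P_0$:
$$\sqrt{E_j[f_j]}\ \ge\ 1-\Big(\frac1T+9\delta^2\Big)E_0[N_j].$$
Since $\sum_jN_j\le T$, the right side averages to at least $1-\frac1n-\frac14\ge\frac14$. So $E_j[f_j]$ averages to at least $\frac1{16}$, and the average loss is at least $\delta T/32=\sqrt{nT}/192$. ∎

## 3.2 Adversarial Lower Bound for Prefixes

Give $w_i$ the profit $\pi_i=1/(3q_i)\in(\frac12,1)$ for $1\le i\le n$. Any other keywords have profit $\frac12$ and never appear. To generate a day of the instance $\Phi_j$, draw $U$ from $F_j$. Then list $B$ copies of each $w_i$ with $q_i\ge U$, in decreasing order of $i$. There are at most $n+1$ possible sequences.

**Theorem 5** *Suppose that $A$ plays only policies with entries in $\{0,1\}$, or that $B=1$ and $A$ is arbitrary. Then, on average over $j$,*
$$\Pi(\Phi_j,PRE_j)-\Pi(\Phi_j,A)\ge B\sqrt{nT}/192 .$$

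**Proof:** Consider a $\{0,1\}$-policy, and let $i\le n$ be the largest index it buys. If $U\le q_i$, it spends the whole budget on $w_i$. Otherwise none of its keywords appears. Its profit is therefore distributed as $B$ times the gain of threshold $q_i$. In particular, $\Pi(\Phi_j,PRE_j)=BT\mu_j$.

A player can thus run $A$ by naming $q_i$ and reporting $B$ times the gain. If the policy buys none of $w_1,\dots,w_n$, the player names any threshold and reports $0$. Then $\Pi(\Phi_j,A)\le BG_j$, and Lemma 4 applies.

When $B=1$, each keyword appears at most once a day, so any policy is a random $\{0,1\}$-policy. ∎

This covers all the algorithms analyzed in [1], which play non-fractional prefixes.

## 3.3 Stochastic Model Lower Bound

In the stochastic model, a day's length is drawn from a finitely supported distribution. Its queries are then drawn independently from a distribution $\lambda$ on the keywords. The next theorem contains Theorem 17 of [1], and its proof is in Appendix A.

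**Theorem 6** *For all $k\ge2$, $T\ge8$ and $B\ge1$, there are stochastic instances $\Psi_1,\dots,\Psi_n$, differing only in their length distributions, such that every algorithm $A$ satisfies, on average over $j$,*
$$\Pi(\Psi_j,PRE_j)-\Pi(\Psi_j,A)\ge B\sqrt{nT}/200 .$$

A stochastic instance is a distribution over finitely many sequences. So Theorem 6 also removes the restriction on $A$ in Theorem 5, at the price of using more sequences.

# Appendix A

As in [1, Appendix A], we let the keyword frequencies grow geometrically. We also spread out the logarithm of the day's length, so that even a fractional policy almost always spends all of its budget or none of it.

**Proof of Theorem 6.** Keep the profits of Section 3.2. For a large number $x$, put
$$Z=\sum_{i\le n}x^{q_i},\qquad \lambda_i=x^{q_i}/Z\quad(i\le n).$$
A day of $\Psi_j$ has length $\lfloor Zx^{-U}\rfloor$, where $U$ is drawn from $F_j$.

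Below, $o(1)$ refers to $x\to\infty$ with $n,T,B$ fixed, and is uniform over $j$, policies and algorithms. Let $\eta=1/\sqrt{\ln x}$, so that $\eta\to0$ and $x^\eta\to\infty$.

Define the *level* of a policy $b$ as
$$u=\log_x\sum_{i\le n}b_ix^{q_i}.$$
Each query is accepted with probability $x^u/Z$. For large $x$ we have $u\le q_n+\log_xn\le\frac23$.

View the day as the beginning of an infinite stream of queries that is independent of $U$. Let $Y\le B$ be the total profit of the first $B$ accepted queries in the stream, with $Y=0$ if $u=-\infty$. Then $Y$ is independent of $U$, and its law does not depend on $j$.

**Claim 7** *With probability $1-o(1)$, the daily profit equals $Y\cdot\mathbf 1[U\le u]$.*

**Proof:** The event $|U-u|\le\eta$ has probability at most $4\eta$. Given $U$, the number of accepted queries in the day is binomial, with mean $\nu\in[x^{u-U}-1,\ x^{u-U}]$.

If $U>u+\eta$, this number is nonzero with probability at most $x^{-\eta}$. If $U<u-\eta$, then $\nu\ge x^\eta-1$. By Chebyshev's inequality, the number is then below $B$ with probability at most $\nu/(\nu-B)^2=o(1)$. ∎

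**Claim 8** *If $u\ge\frac13$, then $E[Y]\le B/(3u)+o(1)$.*

**Proof:** An accepted query is $w_i$ with probability $b_ix^{q_i-u}$. The keywords with $q_i<u-\eta$ have total probability at most $nx^{-\eta}$. Every other keyword has profit at most $1/(3(u-\eta))$. ∎

Call the model *ideal* if the daily profit is exactly $Y\cdot\mathbf 1[U\le u]$. By Claim 7 and a union bound over the days, the real and ideal runs of any algorithm can be coupled to agree with probability $1-o(1)$. Total profits lie in $[0,BT]$, so their expectations differ by $o(1)$.

A player of the threshold game can simulate the ideal run of $A$ without knowing $j$. Suppose that $A$ chooses a policy of level $u$.

1. If $u\ge\frac13$, the player names $u$ and samples $Y$ privately. It reports $Y$ on heads and $0$ on tails. By Claim 8, the expected report is at most $B$ times the player's expected gain, plus $o(1)$.
2. If $u<\frac13$, then $\Pr[U\le u]=\max\{u,0\}$ for every $j$, so the player samples the whole report privately. Its expectation is at most $B/3$. The player names $\frac13$ and gains $\frac13$ in expectation.

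Hence $\Pi(\Psi_j,A)\le BG_j+o(1)$.

The policy $PRE_j$ has level at least $q_j$ and satisfies $Y\ge B\pi_j$. Therefore $\Pi(\Psi_j,PRE_j)\ge BT\mu_j-o(1)$. By Lemma 4, the difference averages to at least $B\sqrt{nT}/192-o(1)$. Taking $x$ large enough, depending only on $n$, $T$ and $B$, proves the theorem. ∎
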